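# Projection methods with polylogarithmic complexity for Hölder pseudo-monotone variational inequalities in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much increasing step sizes can speed up a projection method in a fixed dimension $d$. Consider a solvable variational inequality whose operator is Hölder continuous, pseudo-monotone and cyclically quasi-monotone. Gradients of convex and pseudo-convex functions have the last two properties. We give an adaptive step-size rule with which the relaxed projection method reaches residual $\varepsilon$ in $O(\log^d(1/\varepsilon))$ iterations, with no error bound or growth condition. For unconstrained minimization the method is plain gradient descent. The exponent $d$ is optimal, already for smooth convex functions, among deterministic rules that evaluate only at the iterates and keep them bounded. With occasional midpoint steps, the upper bound holds without cyclic quasi-monotonicity. The constants depend on $d$ and are very large.

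*Key words and phrases:* Variational inequality problem; Pseudo-monotonicity; Non-Lipschitz continuity; Increasing step sizes; Complexity.

*2020 Mathematics Subject Classification.* 90C33, 90C25, 90C60, 65K15.

## 1. Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $F:C\to\mathbb R^d$. The variational inequality problem (VIP) is:

$$\text{find }x^*\in C\text{ such that }\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

We call $y\in C$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,F(y)+N_C(y))\le\varepsilon$, where $N_C$ is the normal cone.

The basic method for (1.1) is $y_{n+1}=P_C(y_n-\tau F(y_n))$. Its relaxed form, written with Robinson's normal map [14], is

$$x_{n+1}=x_n-\alpha_nG(x_n),\qquad G(x)=F(P_Cx)+\tau^{-1}(x-P_Cx).\tag{1.2}$$

The choice $\alpha_n=\tau$ gives the basic method for $y_n=P_Cx_n$. If $\|G(x)\|\le\varepsilon$, then $P_Cx$ is an $\varepsilon$-solution. For $C=\mathbb R^d$ and $F=\nabla f$, the scheme (1.2) is gradient descent.

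Many step-size rules have been proposed for projection methods and for Korpelevich's extragradient method [10]. Peyvand [13] considers non-Lipschitzian pseudo-monotone operators and lets the step sizes increase. Without constraints, and apart from a cap on the step, his acceptance test depends only on the angle between two values of $F$. He reports faster convergence in experiments and suggests that the increasing steps are the cause, but gives no rate. This leads to the question treated here: *how much can increasing steps gain, with no regularity assumption at the solution?*

The general rates known for such methods are polynomial. This is the case for extragradient methods with generalized monotone Hölder operators [4], and for power-law steps on biaffine problems [16]. It is also the case for the silver steps in convex minimization [1], which are almost optimal among predetermined schedules when the dimension is unrestricted [17]. The closest result to ours is due to Davis, Drusvyatskiy and Jiang [7]. They alternate short steps with long Polyak steps and obtain local nearly linear convergence, assuming fourth-order growth and further regularity.

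The results of this paper are the following. Throughout, $d$ is fixed and (1.1) has a solution.

1. Let $F$ be Hölder continuous, pseudo-monotone and cyclically quasi-monotone. With a suitable $\tau$, an explicit rule for $\alpha_n$ makes (1.2) find an $\varepsilon$-solution in $O(\log^d(1/\varepsilon))$ iterations, from any starting point in $C$. Theorem 3.7 gives a bound for every modulus of continuity.
2. In particular, step sizes alone give gradient descent the rate $\exp(-cn^{1/d})$, for the smallest gradient norm, on every smooth convex function with a minimizer. For smooth strongly convex functions, the dependence on the condition number is polylogarithmic (Corollary 3.8).
3. With occasional midpoint steps, the bound in (1) holds for all Hölder continuous pseudo-monotone operators (Theorem 3.9).
4. The order $\log^d(1/\varepsilon)$ is optimal for deterministic step-size rules that use no trial points and keep the iterates bounded (Theorem 4.2).

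Our rule also tests angles. It shortens the steps while the directions stay near a subspace, and takes a long step as soon as they leave it. The idea of short steps into a ravine and long steps along it goes back to Gelfand and Tsetlin [9]. Normalized steps of geometrically decreasing length are due to Shor [15].

Methods that may evaluate $F$ anywhere can be faster. Ellipsoid-type methods have complexity polynomial in $d$ and $\log(1/\varepsilon)$ [2, 12], and recursion on the dimension gives $\log^d$-type bounds for cutting planes with little memory [3]. The difficulty in (1.2) is that one can move only along the current value of $G$.

Section 2 contains auxiliary lemmas. Section 3 presents and analyzes the two algorithms, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

We use the following standard facts [8].

**Lemma 2.1.** *The maps $P_C$ and $I-P_C$ are nonexpansive, and $\langle x-P_Cx,P_Cx-y\rangle\ge0$ for $y\in C$. The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex, with gradient $I-P_C$.*

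**Definition 2.1.** The operator $F$ is called

a) *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in C$;

b) *cyclically quasi-monotone* [6] if there are no points $y_1,\dots,y_m,y_{m+1}=y_1$ in $C$ with $\langle F(y_i),y_{i+1}-y_i\rangle>0$ for all $i\le m$.

**Remark 2.1.** The gradient of a differentiable pseudo-convex function $f$ has both properties, since $\langle\nabla f(x),y-x\rangle>0$ forces $f(y)>f(x)$. Both properties survive multiplication of $F$ by a positive function.

**Lemma 2.2.** *Let $F$ be continuous and pseudo-monotone, and let $Y\subset C$ be finite and nonempty. There is $b\in\operatorname{conv}Y$ with $\langle F(y),y-b\rangle\ge0$ for all $y\in Y$. If $F$ is cyclically quasi-monotone, one can take $b\in Y$.*

*Proof.* The VIP on the compact convex set $\operatorname{conv}Y$ has a solution [8]. By pseudo-monotonicity, it can serve as $b$. For the second claim, draw an arc from $y$ to $y'$ when $\langle F(y),y'-y\rangle>0$. This graph has no cycle, so some vertex $b$ has no incoming arc. ∎

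**Lemma 2.3.** *Let $V\subset\mathbb R^d$ be a subspace of dimension $k$. Let $u_1,\dots,u_k$ be unit vectors with $\operatorname{dist}(u_{j+1},\operatorname{span}\{u_1,\dots,u_j\})\ge\delta_j>0$ for $1\le j<k$, and put $\gamma=d^{-d}\delta_1\cdots\delta_{k-1}$. If $\operatorname{dist}(u_j,V)\le\gamma/(2d)$ for all $j$, then*

$$\sum_j|\langle u_j,v\rangle|\ge\frac\gamma2\|v\|\qquad\forall v\in V.$$

*Proof.* Let $A$ have columns $u_j$. The product of its singular values is at least $\delta_1\cdots\delta_{k-1}$, and each is at most $\sqrt k$. So the smallest is at least $\gamma$. The map $P_VA:\mathbb R^k\to V$ therefore has smallest singular value at least $\gamma/2$. Since $\dim V=k$, so does its adjoint $v\mapsto A^Tv$. ∎

By comparison of volumes, a ball of radius $r$ contains at most $(1+2r/h)^d$ points with mutual distances at least $h$.

**Lemma 2.4.** *There is a set $\mathcal E$ of at most $(9d)^d$ unit vectors with the following property. If finitely many unit vectors $e_l$ have pairwise inner products at least $-1/(2d)$, then some $e\in\mathcal E$ satisfies $\langle e,e_l\rangle\ge1/(4d)$ for all $l$.*

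*Proof.* Let $\mathcal E$ be a maximal $1/(4d)$-separated subset of the unit sphere. Let $v$ be the point of least norm in $\operatorname{conv}\{e_l\}$. Write $v=\sum c_le_l$ as a convex combination of at most $d+1$ terms, and put $S=\sum c_l^2\ge1/(d+1)$. Then

$$\|v\|^2\ge S-\frac{1-S}{2d}\ge\frac1{2(d+1)}\ge\frac1{4d^2}.$$

Minimality gives $\langle v/\|v\|,e_l\rangle\ge\|v\|\ge1/(2d)$. Take $e\in\mathcal E$ within $1/(4d)$ of $v/\|v\|$. ∎

## 3. The proposed methods and convergence analysis

We use the following assumptions. Only Algorithm 1 needs the third.

**A1:** $F:C\to\mathbb R^d$ is continuous and pseudo-monotone.

**A2:** We are given $x_0\in C$ and $R>0$ such that (1.1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

**A3:** $F$ is cyclically quasi-monotone.

We first fix constants that depend only on $d$. Let $\Lambda=256d^2(9d)^d$. For $k=1,\dots,d$, define in this order

$$\begin{gathered}
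\gamma_k=d^{-d}\delta_1\cdots\delta_{k-1},\qquad \beta_k=\min\{1,\theta_1,\dots,\theta_{k-1}\},\qquad a_k=4d\lceil25\Lambda^2/\gamma_k\rceil,\\
J_k=2\lceil1+8\Lambda a_k/\beta_k\rceil^d,\qquad M_k=J_k\lceil256d/\beta_k^2\rceil,\qquad K_k=\frac{a_k^2M_k}{4d},\\
L_k=2dM_kK_k,\qquad\theta_k=\frac{a_kM_k}{L_k},\qquad\delta_k=\frac{\gamma_k}{2L_k}.
\end{gathered}\tag{3.1}$$

Put $L=\max_kL_k$ and $\kappa=1/(16L^4)$. Note that $1/L\le\theta_k\le1$ and that $J_k$ divides $K_k$.

Let $\varepsilon>0$ and $\Omega=\{y\in C:\|y-x_0\|\le4R/\theta_d\}$. Choose $B\ge\varepsilon$ and $\varrho\in(0,R]$ such that, for $y,y'\in\Omega$,

$$\|F(y)\|\le B,\qquad \|y-y'\|\le\varrho\ \Longrightarrow\ \|F(y)-F(y')\|\le\kappa\varepsilon.\tag{3.2}$$

This is possible because $\Omega$ is compact. Set $\tau=\kappa^2\varrho/(4B)$ and $u(x)=G(x)/\|G(x)\|$.

---

**Algorithm 1**

**Initialization:** Set $x=x_0$ and run $\mathrm{Search}(\mathbb R^d,R/\theta_d,1)$. All calls act on the same current point $x$. As soon as $\|G(x)\|\le\varepsilon$, stop and return $P_Cx$.

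**Procedure** $\mathrm{Search}(V,t,m)$, where $k=\dim V$:

**Step 1 (start a phase).** Set $p=x$ and $s=t/L_k$.

**Step 2 (a round).** Set $U=\{0\}$. For $j=1,\dots,k$:

- **2.a.** If $j\ge2$, run $\mathrm{Search}(U,s,M_k)$. If that call gives up, declare the round *incomplete* and go to Step 3.
- **2.b.** Replace $U$ by $U+\mathbb Ru(x)$, and then $x$ by $x-su(x)$.

**Step 3.**

- If $\|x-p\|>\Lambda\theta_kt$, the phase *escapes*. *Give up* if this is the $m$-th escape of this call. Otherwise go to Step 1.
- If not, and the phase has had $K_k$ rounds, it *settles*. Halve $t$ and go to Step 1.
- In the remaining case, go to Step 2.

**Turning test.** Immediately before each execution of 2.b, check whether $\operatorname{dist}(u(x),V)>\delta_{\dim V}$ for the subspace $V$ of some active call. If so, the outermost such call *succeeds*. It ends, together with all calls nested in it, and its caller proceeds to 2.b.

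---

**Remark 3.1.** **(i)** Every move is a step of (1.2), with $\alpha_n=s/\|G(x_n)\|$. It costs one projection and one evaluation of $F$, and no point is ever rejected. **(ii)** If $C=\mathbb R^d$, then $G=F$, and the algorithm does not use $B$, $\varrho$ or $\tau$. **(iii)** A3 cannot simply be dropped. For $F(\xi,\zeta)=(-\zeta,\xi)$ on $\mathbb R^2$, no step of (1.2) decreases $\|F(x)\|$.

We call $k$ the *dimension* of a call or phase, and $t$ the *size* of a phase. The *own steps* of a round are those made in its own 2.b. A *complete* round has $k$ own steps. A *stretch* is a finite sequence of consecutive iterates at which the algorithm has not stopped. Its *length* is the sum of the distances between consecutive points.

The first two lemmas bound the distance travelled and the number of iterations.

**Lemma 3.1.** *In a phase of dimension $k$ and size $t$, each step has length at most $s=t/L_k$, and each round has length at most $2dM_ks$. The phase has length at most $t$. A call $\mathrm{Search}(V,t,m)$ has length at most $(\frac32m+2)t$. In particular, $P_Cx\in\Omega$ for every iterate $x$.*

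*Proof.* Use induction on $k$. A round consists of at most $d$ own steps and at most $d$ calls of lower dimension and initial size $s$. Its length is at most $d(\frac32M_k+3)s\le2dM_ks$. A phase therefore has length at most $L_ks=t$. The settled phases of a call have total size at most $2t$, and there are at most $m$ other phases. (The spare factor $\frac32$ is for Algorithm 2.) Finally, $\|P_Cx-x_0\|\le\|x-x_0\|\le4R/\theta_d$. ∎

Put $t_*=\varrho$ if $C=\mathbb R^d$, and $t_*=\tau\varepsilon/8\le\varrho$ otherwise. Let $n_*=1+\max\{0,\log_2(R/(\theta_dt_*))\}$.

**Lemma 3.2.** *Within $O(n_*^d)$ iterations, either the algorithm stops or the outermost call gives up. The implied constant depends only on $d$.*

*Proof.* Consider a phase of size $t\le t_*$ that starts at $p$. By Lemma 3.1 and (3.2), its points satisfy $\|G(x)-G(p)\|\le\varepsilon/4$. Since $\|G(p)\|>\varepsilon$, this gives $\langle u(x),u(p)\rangle\ge\frac12$. Every round thus decreases $\langle u(p),x\rangle$ by at least $s/2$. As $K_ks/2>\Lambda a_kM_ks=\Lambda\theta_kt$, the phase cannot settle.

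Hence a call $\mathrm{Search}(V,t,m)$ has at most $m+n_*$ phases. Let $T_k$ bound the number of iterations in a phase of dimension at most $k$. We may take

$$T_1=K_1+1,\qquad T_k=dK_k\bigl(1+(M_k+n_*)T_{k-1}\bigr)+1.$$

The total is at most $(1+n_*)T_d=O(n_*^d)$. The outermost call cannot succeed, because its subspace is $\mathbb R^d$. ∎

It remains to show that the outermost call never gives up. Given a stretch and an upper bound $\ell$ on its length, we call $b$ a *target* if

$$\langle u(x),x-b\rangle\ge-\kappa\ell\quad\text{at every point }x\text{ of the stretch.}$$

**Lemma 3.3.** *Every stretch has a target in its convex hull. Under A3, one of its points is a target.*

*Proof.* Let $X$ be the set of its points, and let $\Delta=\operatorname{diam}X\le\ell$.

Suppose that $\Delta\le\varrho$. Fix $\bar x\in X$, and let $b$ minimize over $X$ the convex function

$$\phi(x)=\langle F(P_C\bar x),x\rangle+\operatorname{dist}^2(x,C)/(2\tau).$$

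For $x\in X$ we have $\langle\nabla\phi(x),x-b\rangle\ge0$ and $\|G(x)-\nabla\phi(x)\|\le\kappa\varepsilon\le\kappa\|G(x)\|$. So $b$ is a target.

Suppose that $\Delta>\varrho$. Put $h=\kappa\varrho/2$, and call $x\in X$ *near* if $\operatorname{dist}(x,C)\le h$. If there are near points, apply Lemma 2.2 to their projections. It gives a convex combination $b_0=\sum c_xP_Cx$, and we set $b=\sum c_xx$. Under A3 the combination has one term. If there are no near points, let $b$ be a point of $X$ closest to $C$.

For near $x$, Lemmas 2.1 and 2.2 give $\langle G(x),P_Cx-b_0\rangle\ge0$. Hence $\langle u(x),x-b\rangle\ge-2h\ge-\kappa\ell$.

For any other $x\in X$, we have $\operatorname{dist}(b,C)\le\operatorname{dist}(x,C)$, so $\langle x-P_Cx,x-b\rangle\ge0$ by convexity. Thus $\langle G(x),x-b\rangle\ge-B\Delta$. Since $\|G(x)\|\ge h/\tau-B\ge B/\kappa$, the required inequality follows. ∎

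Given a target $b$, define along the stretch

$$Q(x)=\|x-b\|^2-4\kappa\ell\lambda(x),$$

where $\lambda(x)$ is the length travelled from the start of the stretch to the iterate $x$. Then

$$0\le\|x-b\|^2-Q(x)\le4\kappa\ell^2.\tag{3.3}$$

For a step $x^+=x-\sigma u(x)$, expanding the square gives

$$Q(x^+)\le Q(x)-2\sigma|\langle u(x),x-b\rangle|+\sigma^2.\tag{3.4}$$

In a phase of dimension $k$ and size $t$, Lemma 3.1 shows that the squared step lengths of a round sum to at most $2dM_ks^2=\theta_k^2t^2/(2K_k)$. So, if the round goes from $p$ to $p'$ and its own steps start at the points $z_j$, then

$$Q(p')\le Q(p)+\frac{\theta_k^2t^2}{2K_k}-2s\sum_j|\langle u(z_j),z_j-b\rangle|.\tag{3.5}$$

The next two lemmas use A3 to exclude circling.

**Lemma 3.4.** *Assume A3. Consider a stretch from $p$ to $p'$ of length at most $\ell$, with step lengths $\sigma_i$. Let $E\ge\sum\sigma_i^2+4\kappa\ell^2$, and let $b$ be a target that belongs to the stretch. Then $\|p'-b\|\le\sqrt E$, and the stretch has diameter at most $2\|p-p'\|+4\sqrt E$.*

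*Proof.* By (3.3) and (3.4), $\|x'-b\|^2\le\|x-b\|^2+E$ whenever $x$ precedes $x'$. Taking $x=b$ gives the first claim. Taking $x=p$ gives $\|x'-b\|\le\|p-b\|+\sqrt E\le\|p-p'\|+2\sqrt E$. ∎

The following proof adapts the cone argument used to bound the length of self-contracted curves [5, 11].

**Lemma 3.5.** *Assume A3. Let $p_0,\dots,p_m$, with $m\le L$, be the endpoints of $m$ consecutive escaping phases of one call, of dimension $k$ and size $t$. Then $\|p_m-p_0\|\ge2dm\,\theta_kt$.*

*Proof.* Take $\theta_kt$ as the unit of length, and use $\ell=Lt$. Then $4\kappa\ell^2\le\frac14$, and the squared step lengths of each phase sum to at most $\frac12$. So Lemma 3.4 applies to the stretch from $p_i$ to $p_l$ with $E=l-i$.

We use induction on $m$. The case $m=1$ holds because $\Lambda\ge2d$. Let $m\ge2$ and $1\le i<l\le m$. The induction hypothesis gives $\|p_l-p_i\|\ge2d(l-i)$. Hence, by Lemma 3.4,

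$$\Lambda<\|p_{i+1}-p_i\|\le2\|p_l-p_i\|+4\sqrt{l-i}\le4\|p_l-p_i\|.\tag{3.6}$$

Let $i<j<l$, and let $b$ be the target in Lemma 3.4 for the stretch from $p_i$ to $p_l$. From $\|p_j-b\|^2\le\|p_i-b\|^2+(j-i)$ we obtain

$$2\langle p_j-p_i,b-p_i\rangle\ge\|p_j-p_i\|^2-(j-i)\ge0.$$

Moreover, $\|p_l-b\|\le\sqrt{l-i}\le\|p_l-p_i\|/(2d)$. Therefore

$$\langle p_j-p_i,p_l-p_i\rangle\ge-\frac1{2d}\|p_j-p_i\|\,\|p_l-p_i\|.$$

By Lemma 2.4 and (3.6), each $i\in\{1,\dots,m-1\}$ has a vector $e\in\mathcal E$ with $\langle e,p_l-p_i\rangle\ge\Lambda/(16d)$ for all $l>i$. One vector serves at least $m/(2(9d)^d)$ indices. Telescope along these indices, ending at $m$. This shows that the whole stretch has diameter at least

$$\frac{m\Lambda}{32d(9d)^d}=8dm.$$

Lemma 3.4 now gives $\|p_m-p_0\|\ge4dm-2\sqrt m\ge2dm$. ∎

The main lemma says that a call which has once halved its size can no longer escape.

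**Lemma 3.6.** *Assume A1–A3, and suppose that a phase settles. Then*

*(i) at least half of its rounds are complete;*

*(ii) the next phase of the same call does not escape.*

*Proof.* We use induction on the dimension $k$. Drop the index $k$ from $\gamma,\beta,a,J,M,K$, and take $s$ as the unit of length. Then $t=L_k$ and $\theta_kt=aM$. Also, $4\kappa\ell^2\le1$ for $\ell\le\frac32t$. Let $p_0,\dots,p_K$ be the endpoints of the rounds. Since the phase settles,

$$\|p_i-p_0\|\le\Lambda aM\qquad(0\le i\le K).\tag{3.7}$$

(i) For $k=1$, all rounds are complete. Let $k\ge2$. By (ii) in lower dimensions, a call made in 2.a that gives up consists of $M$ consecutive escaping phases of size $1$. By Lemma 3.5, each incomplete round has diameter at least $\beta M$.

Split the phase into blocks of $J$ rounds. Suppose that two incomplete rounds in one block start at $p$ and $p'$. Apply Lemma 3.4 to the stretch between these points, with $E=4dMJ$. Since $M\ge256dJ/\beta^2$,

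$$\beta M\le2\|p-p'\|+8\sqrt{dMJ}\le2\|p-p'\|+\beta M/2.$$

Thus $\|p-p'\|\ge\beta M/4$. By (3.7), a block has at most $(1+8\Lambda a/\beta)^d\le J/2$ incomplete rounds.

(ii) Suppose that the next phase escapes. The two phases form a stretch of length at most $\ell=\frac32t$. Let $b$ be a target in its convex hull.

By the turning test, every step direction in this stretch is within $\delta_k$ of the subspace $V$ of the call. The projection of the stretch onto $V^\perp$ therefore has diameter at most $\frac32\delta_kt\le1$. In particular, $\operatorname{dist}(p_i-b,V)\le1$ for all $i$.

Put $r=\min_i\|p_i-b\|$. We claim that $r\le aM$. Assume otherwise, and consider a complete round that starts at $p_i$. All its calls in 2.a succeeded, so its own directions $u(z_1),\dots,u(z_k)$ satisfy the hypotheses of Lemma 2.3. Apply that lemma to $P_V(p_i-b)$, and use $\|z_j-p_i\|\le2dM$:

$$\sum_j|\langle u(z_j),z_j-b\rangle|\ge\frac\gamma2(r-1)-d(1+2dM)\ge\frac\gamma2r-3d^2M\ge\frac\gamma4r.$$

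Summing (3.5) and using (i), we get

$$Q(p_0)-Q(p_K)\ge\frac{\gamma Kr}4-\frac{a^2M^2}2.$$

On the other hand, (3.3) and (3.7) give

$$Q(p_0)-Q(p_K)\le2\|p_0-b\|\,\|p_0-p_K\|+1\le4\Lambda^2aMr+1.$$

It follows that $K\le20\Lambda^2aM/\gamma$. This contradicts $K\ge a^2M/(4d)$ and $a\ge100d\Lambda^2/\gamma$, and the claim is proved.

Now sum (3.5) from a point $p_i$ with $\|p_i-b\|\le aM$. Every later endpoint $x$ of a round, in either phase, satisfies

$$\|x-b\|^2\le a^2M^2\left(1+\tfrac12+\tfrac18\right)+1\le4a^2M^2.$$

So the displacement in the second phase is at most $4aM$. This is below its escape threshold $\Lambda aM/2$, a contradiction. ∎

We can now prove the main theorem. Below, $\Gamma_d$ denotes constants that depend only on $d$.

**Theorem 3.7.** *Assume A1–A3, and let $B,\varrho$ be as in (3.2). Algorithm 1 returns an $\varepsilon$-solution after at most*

$$\Gamma_d\log^d\Bigl(2+\frac{RB}{\varrho\varepsilon}\Bigr)$$

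*iterations. If $C=\mathbb R^d$, then $\Gamma_d\log^d(2+R/\varrho)$ iterations suffice. All iterates lie within $\Gamma_dR$ of $x_0$.*

*Proof.* By Lemmas 3.1, 3.2 and 3.6(ii), it suffices to show that the first phase of the outermost call does not escape. Its size is $t=R/\theta_d$.

Let $x$ be an iterate and $y=P_Cx$. Pseudo-monotonicity and Lemma 2.1 give $\langle G(x),y-x^*\rangle\ge0$. Since $x-y=\tau(G(x)-F(y))$,

$$\langle u(x),x-x^*\rangle\ge-\tau B\ge-\kappa t.$$

So $x^*$ is a target for this phase. By (3.3) and (3.5), at the end of each round

$$\|x-x^*\|^2\le R^2+R^2/2+4\kappa t^2<2R^2.$$

Hence $\|x-x_0\|<3R<\Lambda\theta_dt$. ∎

**Corollary 3.8.** *Assume A1–A3, and let $F$ be Hölder continuous on bounded subsets of $C$.*

*(i) Algorithm 1, with $\varrho$ chosen from the Hölder constants, finds an $\varepsilon$-solution in $O(\log^d(1/\varepsilon))$ iterations.*

*(ii) Let $C=\mathbb R^d$, and stop Algorithm 1 only at a zero of $F$. Unless it stops, $\min_{i\le n}\|F(x_i)\|=O(\exp(-cn^{1/d}))$ for some $c>0$.*

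*(iii) Let $C=\mathbb R^d$ and $F=\nabla f$, where $f$ is $\mu$-strongly convex and $\nabla f$ is $H$-Lipschitz. For every integer $q\ge1$, Algorithm 1 with restarts reaches $\|x-x^*\|\le2^{-q}R$ within $\Gamma_d\,q\log^d(2+H/\mu)$ gradient steps.*

*Proof.* If $F$ has Hölder exponent $\nu$ and constant $H$ on $\Omega$, take $\varrho=\min\{R,(\kappa\varepsilon/H)^{1/\nu}\}$. This gives (i). For $C=\mathbb R^d$ the iterates do not depend on $\varepsilon$, which gives (ii). For (iii), run the algorithm with $\varepsilon=\mu R/2$. Its last point is within $R/2$ of $x^*$. Restart there with $R/2$ in place of $R$, and repeat. ∎

We next remove A3. The modification is of extragradient type. After an escape, the operator values found during the phase are applied again from its starting point, with halved coefficients.

---

**Algorithm 2**

Run Algorithm 1 with two changes.

**1.** Compute the constants (3.1) with $K_k=a_k^2M_k^2/(4d)$.

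**2.** Whenever a phase escapes, replace $x$ by $(p+x)/2$ before giving up or returning to Step 1. This move counts as an iteration.

---

**Theorem 3.9.** *Under A1 and A2 alone, the conclusions of Theorem 3.7 hold for Algorithm 2. If $F$ is Hölder continuous on bounded sets, so do those of Corollary 3.8(i) and (ii).*

*Proof.* A midpoint move adds at most half the length of its phase, so Lemma 3.1 holds. It undoes only half of the decrease of a linear functional over that phase, so Lemma 3.2 holds. The first claim of Lemma 3.3 does not use A3. Midpoint moves also do not enlarge the convex hull of a stretch that contains their phase. Therefore the proofs of Lemma 3.6(ii) and Theorem 3.7 apply, once (3.5) and Lemma 3.6(i) are proved again.

We prove (3.5) by induction on the dimension, including for interrupted rounds. Suppose that it holds in dimension $j$. Then a phase of dimension $j$ and size $t$ increases $Q$ by at most $\theta_j^2t^2/2$. If the phase escapes, then

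$$Q\Bigl(\frac{p+x}2\Bigr)\le\frac{Q(p)+Q(x)}2-\frac{\|x-p\|^2}4\le Q(p)-\theta_j^2t^2.\tag{3.8}$$

The other phases of a call of initial size $s$ have distinct sizes among $s,s/2,\dots$. So the call increases $Q$ by at most $s^2$.

A round of dimension $k$ has at most $d$ calls, all of lower dimension, and at most $d$ own steps. By (3.4), their errors total at most $2ds^2$. With the new $K_k$, this equals $\theta_k^2t^2/(2K_k)$, which proves (3.5).

For Lemma 3.6(i), use the induction and the units of its proof. All points of the settled phase lie within $2\Lambda aM$ of $p_0$, and so does a target in their convex hull. A call that gives up consists of $M$ escaping phases of size $1$. By (3.8), it decreases $Q$ by at least $M\beta^2$. If $I$ rounds are incomplete, it follows that

$$IM\beta^2\le4\Lambda^2a^2M^2+\tfrac12a^2M^2+1\le20d\Lambda^2K.$$

Since $M\ge40d\Lambda^2/\beta^2$, we get $I\le K/2$. ∎

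## 4. Optimality of the exponent

In this section there are no constraints and $F=\nabla f$. A *rule* consists of a starting point and a deterministic choice of each $\alpha_t\in\mathbb R$ as a function of $(f(x_i),\nabla f(x_i))_{i\le t}$. It generates $x_{t+1}=x_t-\alpha_t\nabla f(x_t)$. Algorithm 1 is such a rule.

We start from the classical bisection adversary [12]. Each time the rule reaches a new stage of the bisection in the first coordinate, it is held there by a new, much steeper problem in the other coordinates.

**Lemma 4.1.** *For each $k\ge1$ there is a constant $c_k$ with the following property. For every integer $n\ge1$ and every $\Theta\ge1$, there is a norm $\Phi\ge\|\cdot\|$ on $\mathbb R^k$ such that, for every rule, some convex differentiable $f$ satisfies:*

*(i) $\Phi\le f\le\Phi+2$, and both $f$ and $\nabla f$ are $(2^n\Theta)^{c_k}$-Lipschitz;*

*(ii) $\|\nabla f(x_t)\|\ge2^{-n}$ whenever $t<n^k$ and $\max_{i\le t}\|x_i\|\le\Theta$.*

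*Proof.* We use induction on $k$. Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{k-1}$, and put

$$T=n^k,\qquad\eta=\frac{128^{-n}}{100T},\qquad w=\frac{\eta^2}{2^{n+1}\Theta T},\qquad r_j=64^{-j}.$$

For $k\ge2$, let $\hat\Phi$ be the norm for $(k-1,n,\Theta/w)$. Call $\phi(z)=\eta\hat f(z/w)$ *admissible* if $\hat f$ is convex and satisfies (i) for these parameters. Two admissible functions differ by at most $2\eta$. Set $\Phi(x)=|\xi|+\eta\hat\Phi(z/w)$. For $k=1$, take $\phi=0$ and $\Phi=|\xi|$.

*The functions.* For a finite list $v$ of numbers, define the smoothed maximum

$$S(v)=\max\Bigl\{\langle q,v\rangle+\frac\eta2(1-\|q\|^2):\ q\ge0,\ \sum_i q_i=1\Bigr\}.$$

It is convex and nondecreasing, and it lies between $\max v$ and $\max v+\eta/2$. Its gradient is the maximizer $q$, which is $1/\eta$-Lipschitz in $v$. An entry that is at least $\eta$ below the maximum has weight zero and can be deleted.

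We construct functions $h_i(\xi)=v_i+2^{-i}|\xi-b_i|$ and admissible functions $\phi_i$. We start with $v_0=b_0=0$ and any admissible $\phi_0$. Let $f_j$ be $S$ applied to the pieces

$$v_i\pm2^{-i}(\xi-b_i)+\phi_i(z),\qquad0\le i\le j.$$

A piece can be deleted at a point if its affine part is at least $3\eta$ below that of another piece.

Stage $j$ starts at a time $t_j$, with $t_0=0$. We maintain two properties:

$$|\xi_i-b_j|\ge r_j\quad(i<t_j),\qquad h_j=\max_{i\le j}h_i\ \text{ on }[b_j-r_j,b_j+r_j].\tag{4.1}$$

The construction ends when the time reaches $T$ or an iterate leaves the ball of radius $\Theta$. We then let $f$ be the current $f_j$.

*Waiting for a hit.* In stage $j$, run the rule on $f_j$. A *hit* is the first time $t\ge t_j$ with

$$|\xi_t-b_j|\le r_j\Bigl(1-\frac{t+1}{2T}\Bigr).$$

Before the hit, $|\xi-b_j|>r_j/2$. Suppose that $\xi>b_j$; the other case is symmetric. By (4.1), every decreasing affine part is at most $v_j$ at $\xi$, whereas $h_j(\xi)\ge v_j+3\eta$. Only increasing pieces contribute, so $\|\nabla f_j\|\ge2^{-j}$ at these iterates.

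*The new pieces.* Suppose that a hit occurs at time $t$. By symmetry, assume that $\xi_t\ge b_j$. Put

$$\rho=r_j\Bigl(1-\frac{2t+1}{4T}\Bigr)\in[r_j/2,r_j],\qquad b_{j+1}=b_j-\frac\rho4,\qquad v_{j+1}=v_j+2^{-j}\,\frac{3\rho}8.$$

Then

$$h_{j+1}(\xi)-h_j(\xi)\le2^{-j-1}\bigl(\rho-|\xi-b_j|\bigr),\quad\text{with equality for }\xi\ge b_j.\tag{4.2}$$

Every earlier iterate has $|\xi_i-b_j|\ge\rho+r_j/(4T)$, so $h_{j+1}(\xi_i)\le h_j(\xi_i)-12\eta$. Thus the new pieces change no earlier value or gradient.

At the hit, $\xi_t-b_j\le\rho-r_j/(4T)$. By (4.1) and (4.2), the increasing branch $A$ of $h_{j+1}$ exceeds all older affine parts at $\xi_t$ by at least $12\eta$. It exceeds the other new branch by at least $2^{-j}\rho/4\ge12\eta$. Hence, for every admissible $\phi_{j+1}$,

$$f_{j+1}(\xi,z)=A(\xi)+\phi_{j+1}(z)\qquad\text{if }|\xi-\xi_t|\le\eta.\tag{4.3}$$

*Holding the first coordinate.* Set $t_{j+1}=t+n^{k-1}$. If $k\ge2$, continue the rule from time $t$, giving it the values and gradients of $A(\xi)+\eta\hat f(z/w)$. In the variable $z/w$, this defines a rule for $\hat f$. Choose $\hat f$, and hence $\phi_{j+1}$, by the induction hypothesis. As long as the iterates stay in the ball,

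$$\|\nabla\phi_{j+1}(z_i)\|\ge2^{-n}\eta/w\qquad(t\le i<t_{j+1}).$$

A step between two points of the ball has length at most $2\Theta$, and $|A'|\le1$. So each of these steps changes $\xi$ by at most $2\Theta\cdot2^nw/\eta=\eta/T$.

The iterates with $t\le i<t_{j+1}$ thus remain in the slab (4.3). This is also true for $k=1$, where the only such index is $t$. They are therefore the true iterates for $f_{j+1}$, and their gradients have norm at least $2^{-j-1}$.

*The properties (4.1).* The iterates just considered have $|\xi_i-b_{j+1}|\ge\rho/4-\eta\ge r_{j+1}$. Earlier ones have $|\xi_i-b_{j+1}|\ge3\rho/4$. The new interval lies in the old one, and on it

$$h_j\le v_j+2^{-j}(\rho/4+r_j/64)\le v_{j+1}\le h_{j+1}.$$

So (4.1) holds for $j+1$. Since $t_j\ge jn^{k-1}$, there are at most $n$ hits. This proves (ii).

*Proof of (i).* By (4.2), $|\xi|\le\max_ih_i(\xi)\le|\xi|+1$. Hence $\Phi\le f\le\Phi+1+\frac52\eta$. Let $\hat H$ be the Lipschitz bound in dimension $k-1$, with $\hat H=0$ if $k=1$. The pieces and their gradients are $H'$-Lipschitz, where $H'=1+\hat H/w^2$. So $f$ and $\nabla f$ have Lipschitz constant at most $H'+(2n+2)H'^2/\eta$. This is at most $(2^n\Theta)^{c_k}$ for some $c_k$ depending only on $k$. ∎

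**Theorem 4.2.** *For every $d$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$. For every rule in $\mathbb R^d$ that starts at $0$, there is a convex function $f$, with $1$-Lipschitz gradient and a minimizer of norm at most $2$, such that*

$$\|\nabla f(x_t)\|\le\varepsilon\quad\Longrightarrow\quad t\ge c\log^d(1/\varepsilon)\ \ \text{ or }\ \ \max_{i\le t}\|x_i\|>\varepsilon^{-c}.$$

*Consequently, among rules whose iterates stay in the ball of radius $\varepsilon^{-c}$ on this class, the optimal worst-case number of iterations has exact order $\log^d(1/\varepsilon)$.*

*Proof.* Let $n$ be the largest integer with $2^{-n(1+2c_d)}>\varepsilon$. Put $\Theta=2^n$ and $H=4^{nc_d}$. Running the given rule on $g/H$ defines a rule for $g$. Choose $g$ by Lemma 4.1, and set $f=g/H$.

Since $g(x)\ge\|x\|$ and $g(0)\le2$, there is a minimizer of norm at most $2$. By Lemma 4.1(ii), $\|\nabla f(x_t)\|>\varepsilon$ as long as $t<n^d$ and the iterates stay in the ball of radius $2^n$. As $n$ has order $\log(1/\varepsilon)$, the implication follows. Theorem 3.7 with $R=2$ gives the matching upper bound, with iterates in a ball independent of $\varepsilon$. ∎

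**Remark 4.1.** Adaptivity is essential, even for $d=1$. Apply $n$ predetermined steps to $f(x)=hx^2/2$, starting from $x_0=1$. The last gradient is a polynomial $q(h)$ of degree at most $n+1$, with $q'(0)=1$. Markov's inequality gives $\max_{0\le h\le1}|q(h)|\ge1/(2(n+1)^2)$.

## 5. Conclusion

In a fixed dimension, increasing step sizes can replace polynomial complexity by polylogarithmic complexity, with no error bound and no Lipschitz continuity. For Hölder pseudo-monotone operators, step sizes alone suffice under cyclic quasi-monotonicity, and midpoint corrections remove that condition. For deterministic gradient descent with bounded iterates and no trial points, the optimal order is $\log^d(1/\varepsilon)$.

The constants (3.1) grow very quickly with $d$, so the algorithms are not proposed as practical solvers in this form. Theorem 4.2 does not cover randomized rules, line searches with rejected trial points, or Algorithm 2. The optimal order in those settings is not determined here.

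## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization via recursive cutting-planes, arXiv:2306.10096.

[4] C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.*, **60** (2015), pp. 277–310.

[5] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), pp. 1211–1239.

[6] A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.*, **237** (1999), pp. 30–42.

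[7] D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] I. M. Gelfand and M. L. Tsetlin, The principle of nonlocal search in automatic optimization systems, *Dokl. Akad. Nauk SSSR*, **137** (1961), pp. 295–298.

[10] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), pp. 747–756.

[11] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), pp. 211–227.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] M. A. Peyvand, New fast extragradient-like methods for non-Lipschitzian pseudo-monotone variational inequalities, *Aust. J. Math. Anal. Appl.*, **21** (2024), No. 2, Art. 19.

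[14] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), pp. 691–714.

[15] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[16] Y. Wu, W. Zheng, Y. Cai and H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764.

[17] Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.
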